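# The Semi-Convergence Point and the Ritz Values of LSQR for Linear Discrete Ill-Posed Problems: a Gap Law for Regular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear discrete ill-posed problem $\min\|Ax-b\|$ with Gaussian white noise in $b$, the error of LSQR is smallest at some iteration $k^*$, often far below the best index $k_0$ of the truncated SVD (TSVD). We show how the distinct singular values $\sigma_j$ of $A$ determine $k^*$. Let $h_k=\min_{l\le k}\sigma_l/(k+1-l)$; in the usual decay models this is comparable to the gap $\sigma_k-\sigma_{k+1}$. We assume exact arithmetic, a regularly distributed spectrum of Hilbert–Schmidt type, a true solution of finite smoothness, and a noise level that puts the best cut-off inside the spectrum, well above its lower end. We prove that, with any prescribed probability less than one, $h_{k^*}$ and $\sigma_{k_0}$ agree up to constants independent of the dimension and the noise level. For simple singular values $j^{-\alpha}$, $\alpha>\frac12$, this gives $k^*\asymp k_0^{\alpha/(\alpha+1)}$, and no vector from a Krylov subspace of smaller order of dimension is comparably accurate. Under a componentwise Picard condition, and while $h_k$ is well above the smallest singular value, we also determine each step up to constants: the $j$-th Ritz value has size $\min\{\sigma_j,(k+1-j)h_j\}$, and the $k$-th iterate has the error of the TSVD solution cut off at $h_k$.

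## 1. Introduction and Preliminaries

We study the linear discrete ill-posed problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\qquad b=Ax_{true}+e,\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm, $A$ has full column rank, and $e$ is Gaussian with mean zero and covariance $\eta^2I$, $\eta>0$. Let $\sigma_1>\dots>\sigma_s>0$ be the *distinct* singular values of $A$, with multiplicities $\mu_j$. Denote by $\xi_j$ and $z_j$ the orthogonal projections of $x_{true}$ and $A^\dagger e$ onto the $j$-th right singular subspace, and put $y_j=\xi_j+z_j$. The $z_j$ are independent centered Gaussian vectors, and $x_{naive}=A^\dagger b=\sum_jy_j$.

The TSVD solution with cut-off $t$ is
$$x^{tsvd}(t)=\sum_{\sigma_j\ge t}y_j .$$
The transition point $k_0$ minimizes $\|x^{tsvd}(\sigma_k)-x_{true}\|$ over $1\le k\le s$. For large problems one uses LSQR [18], or the equivalent CGLS. Its semi-convergence point $k^*$ minimizes $\|x_k^{lsqr}-x_{true}\|$ over $1\le k\le s$. This number is both the best regularization parameter of the method and its cost. Björck and Eldén [2] asked in 1979 for which problems the method works and when it should be stopped.

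The traditional analysis compares step $k$ of LSQR with $k$ terms of the SVD [9]. Jia [12] estimated the distance between the Krylov subspace and the dominant singular subspace of the same dimension, in terms of certain Lagrange factors. For moderately and mildly ill-posed problems these factors grow and the distance soon approaches one. He argued that $k^*\le k_0$, reported pairs $(k^*,k_0)$ ranging from $(9,9)$ to $(24,9241)$, and asked how the Ritz values and the iterates behave once the Ritz values no longer follow the singular values in natural order. The sequels [13, 14] give conditions for natural order, but do not determine $k^*$ when it fails.

Several other results are relevant. Order optimality of CGLS is due to Nemirovskii [16]. Hucker and Reiß [11] proved minimax rates under white noise for interpolated iterates, measuring progress by the derivative of the residual polynomial rather than by $k$. Upper bounds for the number of iterations go back to Nemirovskii and Polyak [17]; see [3, Section 7.4] and [6]. For power-law spectra, Hanke [7] obtained lower bounds in two special cases, and Velikanov and Yarotsky [20] constructed noise-free examples attaining the upper bounds for general exponents. These results describe the worst case in a class, not the behavior of a given noisy problem. Potential theory [1, 15] gives limit distributions of Ritz values, but a limit distribution does not locate the smallest Ritz value, which governs noise amplification.

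Our question is therefore: *for a given problem, which TSVD solution does the $k$-th LSQR iterate correspond to, and at which iteration does semi-convergence occur?* We answer it in terms of
$$h_k=\min_{1\le l\le k}\frac{\sigma_l}{k+1-l}.\tag{1.2}$$
This is the absolute slope of the steepest line through $(k+1,0)$ that stays below the points $(l,\sigma_l)$.

We assume that the singular values have a regular density of Hilbert–Schmidt type, without large holes or tight clusters, and that $x_{true}$ has finite smoothness and is not drowned by the noise. The precise conditions are in Section 3. If the best cut-off is well above $\sigma_s$, we prove that, with probability at least $1-\delta$,
$$h_{k^*}\asymp\sigma_{k_0}.\tag{1.3}$$
Moreover, while $h_k$ is much larger than $\sigma_{k_0}$, no vector of the Krylov subspace is comparably accurate. This lower bound applies to CGME, LSMR and all hybrid methods on the same subspaces.

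For fixed $j\le k$ with $h_k$ well above $\sigma_s$, we also prove, with the same probability, that the Ritz values and the errors satisfy
$$\theta_j^{(k)}\asymp\min\{\sigma_j,(k+1-j)h_j\},\qquad \|x_k^{lsqr}-x_{true}\|\asymp\|x^{tsvd}(h_k)-x_{true}\|.\tag{1.4}$$
For indices before semi-convergence, (1.4) needs an additional componentwise Picard condition. To our knowledge, no two-sided laws of this kind were known, even for $\sigma_j=j^{-\alpha}$.

The new tool is a sampling inequality for polynomials. We interpolate at a suitably thinned part of the small singular values, where the Lagrange factors are bounded by an absolute constant. The connection between such factors and the worst-case convergence of conjugate gradients is due to Greenbaum [5]. Our contribution is the choice of nodes and its stability under noise.

Section 2 recalls LSQR. Section 3 states the assumptions and treats the TSVD method. Section 4 proves the sampling inequality. Section 5 deals with the Ritz values, and Section 6 with the errors and $k^*$. Section 7 concludes the paper.

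Throughout, $K\ge2$ is the constant in our assumptions and $\delta\in(0,1)$ is arbitrary. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K$ and $\delta$; in deterministic statements they depend only on $K$. A hypothesis $a\gg a'$ means $a\ge Ca'$ for a sufficiently large such $C$, which may differ between statements. "With high probability" (w.h.p.) means with probability at least $1-\delta$. Intersecting a bounded number of such events changes only the constants. We write $\mathcal E$ for expectation and $\mathrm i$ for the imaginary unit.

## 2. The LSQR algorithm

We work in exact arithmetic. After $k$ steps, Lanczos bidiagonalization started with $b$ gives $AQ_k=P_{k+1}B_k$. Here $B_k$ is lower bidiagonal, and the columns of $Q_k$ are an orthonormal basis of $\mathcal V_k^R=\mathcal K_k(A^TA,A^Tb)$. The singular values $\theta_1^{(k)}>\dots>\theta_k^{(k)}$ of $B_k$ are the Ritz values, and $x_k^{lsqr}$ minimizes $\|Ax-b\|$ over $\mathcal V_k^R$. We put $x_0^{lsqr}=0$. Almost surely all $y_j\neq0$, so the process lasts exactly $s$ steps.

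Let $\Pi_k$ be the space of real *even* polynomials of degree at most $2k$. The vectors of $\mathcal V_k^R$ are
$$x=\sum_j(1-p(\sigma_j))y_j,\qquad p\in\Pi_k,\quad p(0)=1.\tag{2.1}$$
For such a vector,
$$\|b-Ax\|^2=\sum_j\sigma_j^2\|y_j\|^2p(\sigma_j)^2+\|b-Ax_{naive}\|^2,\tag{2.2}$$
and $\|A^T(b-Ax)\|=\|p\|_*$, where $\|p\|_*^2=\sum_j\sigma_j^4\|y_j\|^2p(\sigma_j)^2$. We need the following classical facts [4, 10, 19].

**Proposition 2.1.**

(i) *The iterate $x_k^{lsqr}$ corresponds in (2.1) to $r_k(\sigma)=\prod_{j=1}^k\big(1-(\sigma/\theta_j^{(k)})^2\big)$. The polynomials $r_0,\dots,r_{s-1}$ are orthogonal in the inner product of $\|\cdot\|_*$.*

(ii) *$\theta_j^{(k)}$ increases with $k$, and $\theta_j^{(s)}=\sigma_j$.*

(iii) *(Gauss quadrature.) There are $w_1,\dots,w_k>0$ such that $\|p\|_*^2=\sum_jw_jp(\theta_j^{(k)})^2$ for all $p\in\Pi_{k-1}$.*

(iv) *The steps $x_k^{lsqr}-x_{k-1}^{lsqr}$ have pairwise positive inner products. Hence $\|x_k^{lsqr}-x_i^{lsqr}\|$ increases with $k\ge i$.*

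## 3. The assumptions and an elementary analysis of the TSVD method

We describe a problem by three positive functions on $(0,\infty)$. The function $D(t)$ measures the number of distinct singular values in the octave $(t/2,t]$, and $M(t)$ their number with multiplicity. The function $\varphi(t)$ measures the part of $x_{true}$ below $t$. We require the following growth conditions:

- $D,M\ge1$ are nonincreasing, while $t^{2-2/K}D(t)$ and $t^{2-2/K}M(t)$ are nondecreasing;
- $\varphi(t)/t^{1/K}$ is nondecreasing, and $\varphi(t)/t^K$ is nonincreasing.

The first condition corresponds to the restriction $\alpha>\frac12$ in [12]. The second says that the smoothness of $x_{true}$ is positive and finite. With $\lambda_j=\log(\sigma_j/\sigma_{j+1})$ for $j<s$, we assume throughout:

**(A1)** $\displaystyle\sum_{j<s,\ t/2<\sigma_j\le t}\lambda_j^2\le K/D(t)$ for all $t>0$.

**(A2)** $\displaystyle\prod_{j\ne i}\Big(1-\frac{\min(\sigma_i,\sigma_j)^2}{\max(\sigma_i,\sigma_j)^2}\Big)\ge\exp(-KD(\sigma_i))$ for all $i$.

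**(A3)** $K^{-1}\le\mu_jD(\sigma_j)/M(\sigma_j)\le K$ for all $j$.

**(A4)** $\sum_{\sigma_j\le t}\|\xi_j\|^2$ is at most $\varphi(t)^2$ for all $t$, and at least $\varphi(t)^2/K$ for $K\sigma_s\le t\le\sigma_1$.

Conditions (A1) and (A2) exclude large holes and tight clusters on average, but permit irregular spacing. Condition (A4) permits many $\xi_j$ to vanish. The following componentwise Picard condition is assumed *only where stated*:

**(A5)** $\|\xi_j\|^2\ge\varphi(\sigma_j)^2/(KD(\sigma_j))$ for all $j$.

Put
$$Z(t)=\eta\sqrt{M(t)}/t,\qquad \Phi(t)=\varphi(t)+Z(t).$$
Then $tZ(t)$ is nonincreasing and $t^{2-1/K}Z(t)$ is nondecreasing. Each of $D,M,\varphi,Z,\Phi$ changes by a bounded factor when $t$ does. Let $t_0$ be the unique solution of $\varphi(t_0)=Z(t_0)$. We assume throughout that $t_0\le\sigma_1$.

**Lemma 3.1.** *Let $R=2\exp(\sqrt K)$ and $N_k=\min\{k,D(\sigma_k)\}$. Then (A1) and (A2) imply:*

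(i) *Every interval $[t/2,t]$ contains $\lesssim D(t)$ of the $\sigma_j$.*

(ii) *If $R\sigma_s\le t\le\sigma_1$, then $(t/R,t]$ contains $\gtrsim D(t)$ of them.*

(iii) *$h_k\asymp\sigma_k/N_k$.*

(iv) *If $j\le k\le\min\{s,j+N_j\}$, then $\sigma_k\asymp\sigma_j$ and $h_k\asymp h_j$. In particular, $h_{j+1}\asymp h_j$.*

*Proof.* (i) Fix $\sigma_i$ in the interval. Every other singular value in it contributes a factor at most $3/4$ to the product in (A2).

(ii) By (A1), every $\lambda_j\le\sqrt K$. So the largest $\sigma_i\le t$ satisfies $\sigma_i/2\ge t/R\ge\sigma_s$. The $\lambda_j$ with $\sigma_j\in(\sigma_i/2,\sigma_i]$ add up to at least $\log2$. By (A1) and the Cauchy–Schwarz inequality, there are $\gtrsim D(t)$ of them.

(iii) For $l\le k$, part (i) gives $k+1-l\lesssim D(\sigma_k)\log(2\sigma_l/\sigma_k)$. Also $k+1-l\le k$. Hence $k+1-l\lesssim N_k\sigma_l/\sigma_k$, which is the lower bound.

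For the upper bound, let $N'$ count the $\sigma_j$ in $[\sigma_k,2\sigma_k]$. Then $h_k\le2\sigma_k/N'$, and we are done if $N'=k$. Otherwise $\lambda_{k-N'},\dots,\lambda_{k-1}$ add up to more than $\log2$. Since $\sigma_{k-N'}\le R\sigma_k$, their squares add up to $\lesssim1/D(\sigma_k)$. Hence $N'\gtrsim D(\sigma_k)$.

(iv) By (ii), each interval $(\sigma_jR^{-l-1},\sigma_jR^{-l}]$, $l\ge0$, that lies above $\sigma_k$ contains $\gtrsim N_j$ singular values. So there are boundedly many such intervals, and $\sigma_k\asymp\sigma_j$. As $k\le2j$, we get $N_k\asymp N_j$, and (iii) applies. ∎

Note also that $h_k$ is decreasing, $h_1=\sigma_1$ and $h_k\le\sigma_k$. Summing over octaves with (i) gives, for every $t>0$,
$$\sum_j\frac{\min\{\sigma_j/t,\,t/\sigma_j\}^{1/K}}{D(\sigma_j)}\lesssim1.\tag{3.1}$$

We next check that the standard models satisfy the assumptions.

**Proposition 3.2.** *Let $D$ and $M$ satisfy the growth conditions, and let $t^{2\beta-\epsilon}M(t)$ be nondecreasing for some $\beta,\epsilon>0$. Suppose that, up to fixed factors,*
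$$\lambda_j\asymp1/D(\sigma_j),\qquad\mu_j\asymp M(\sigma_j)/D(\sigma_j),\qquad\|\xi_j\|^2\asymp\mu_j\sigma_j^{2\beta}.$$
*Then (A1)–(A5) hold with $\varphi(t)=Ct^\beta\sqrt{M(t)}$, after enlarging $K$ independently of $s$ and $\eta$.*

*Proof.* Each octave contains $\lesssim D(t)$ singular values, which gives (A1). For (A2), write $D_i=D(\sigma_i)$. A value $\sigma_j$ within a factor two of $\sigma_i$ contributes a factor at least $c|i-j|/D_i$. The $l$ such values on either side therefore contribute at least $l!\,(c/D_i)^l\ge\exp(-D_i/c)$. The negative logarithms of the other factors add up to $\lesssim\sum_{l\ge1}4^{-l}2^{l(2-2/K)}D_i\lesssim D_i$.

Condition (A3) is assumed. Finally, $\|\xi_j\|^2\asymp\varphi(\sigma_j)^2/D(\sigma_j)$. This gives (A5), and it gives (A4) by (3.1) and Lemma 3.1(ii). ∎

For simple singular values, the condition on $\xi_j$ is the Picard model of [9, 12]. The proposition covers the following spectra, with $D$ and $M$ constant for $t\ge1$.

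| | $\sigma_j$ | $\mu_j$ | $D(t)$ | $M(t)$ | Range |
|---|---|---|---|---|---|
| (a) | $j^{-\alpha}$ | $1$ | $t^{-1/\alpha}$ | $D(t)$ | $\alpha>\frac12,\ \alpha\beta>\frac12$ |
| (b) | $\rho^{-j}$ | $1$ | $1$ | $1$ | $\rho>1,\ \beta>0$ |
| (c) | $\exp(-j^\gamma)$ | $1$ | $(\frac1\gamma+\log\frac1t)^{1/\gamma-1}$ | $D(t)$ | $0<\gamma<1,\ \beta>0$ |
| (d) | $j^{-2\alpha}$ | $2j-1$ | $t^{-1/(2\alpha)}$ | $t^{-1/\alpha}$ | $\alpha>\frac12,\ \alpha\beta>\frac12$ |

In all four cases $D(\sigma_k)\lesssim k$, so Lemma 3.1(iii) gives $h_k\asymp\sigma_k-\sigma_{k+1}$.

We now collect the estimates for the noise. Define
$$Y(t)^2=\sum_j\min\{(\sigma_j/t)^4,(t/\sigma_j)^{2K+1}\}\,\|y_j\|^2 .$$

**Lemma 3.3.** *Every nonzero Gaussian vector $w$, centered or not, satisfies*
$$\Pr(\|w\|^2\le v\,\mathcal E\|w\|^2)\le Cv^{1/4},\qquad v>0,\tag{3.2}$$
*with an absolute constant. For each fixed $t>0$, w.h.p.*
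$$Y(t)\lesssim\Phi(t),\qquad\sum_{\sigma_j\ge t}\|z_j\|^2\lesssim Z(t)^2.\tag{3.3}$$
*If $R\sigma_s\le t\le\sigma_1$, then w.h.p.*
$$\sum_{t/R<\sigma_j\le t}\|z_j\|^2\gtrsim Z(t)^2.\tag{3.4}$$

*Proof.* A scalar Gaussian variable $w$ with second moment one has a density on $[-\frac12,\frac12]$ bounded by an absolute constant. Thus $\mathcal E|w|^{-1/2}\le C$. For a vector, $\|w\|^2/\mathcal E\|w\|^2$ is a convex combination of squares of such variables. Jensen's inequality for $u^{-1/4}$ and Markov's inequality give (3.2).

By (A3), $\mathcal E\|z_j\|^2=\mu_j\eta^2/\sigma_j^2\asymp Z(\sigma_j)^2/D(\sigma_j)$. We have $Z(\sigma)\le(t/\sigma)Z(t)$ for $\sigma\ge t$, and $(\sigma/t)^2Z(\sigma)\le(\sigma/t)^{1/K}Z(t)$ for $\sigma\le t$. By (3.1), the noise sum in (3.3) and the noise part of $Y(t)^2$ have expectation $\lesssim Z(t)^2$. By (A4), the signal part of $Y(t)^2$ is at most
$$\varphi(t)^2+\sum_{l\ge0}2^{-l(2K+1)}\varphi(2^{l+1}t)^2\lesssim\varphi(t)^2.$$
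Markov's inequality gives (3.3). The sum in (3.4) has expectation $\gtrsim Z(t)^2$ by Lemma 3.1(ii), so (3.2) applies. ∎

**Lemma 3.4.** *If $\sigma_1\ge t\gg\sigma_s$, then w.h.p. $\|x^{tsvd}(t)-x_{true}\|\asymp\Phi(t)$. If $t_0\gg\sigma_s$, then w.h.p. $\sigma_{k_0}\asymp t_0$, and the best TSVD error is $\asymp\Phi(t_0)$.*

*Proof.* The squared error is $\sum_{\sigma_j\ge t}\|z_j\|^2+\sum_{\sigma_j<t}\|\xi_j\|^2$. It is $\lesssim\Phi(t)^2$ by (3.3) and (A4). The second sum is at least $\varphi(t/2)^2/K$. If $Rt\le\sigma_1$, the first sum is $\gtrsim Z(t)^2$ by (3.4) at $Rt$. Otherwise $Rt>t_0$, and $Z(t)\lesssim\varphi(t)$. This proves the first claim.

In particular, the best squared error is $\lesssim\Phi(t_0)^2$. Let $T\ge2$. For all cut-offs $\sigma_k\ge Tt_0$, the second sum is $\gtrsim T^{2/K}\Phi(t_0)^2$. For all cut-offs $\sigma_k\le t_0/(RT)$, the first sum is $\gtrsim T^2\Phi(t_0)^2$, by (3.4) at $t_0/T$. A large constant $T$ excludes both ranges, so $\sigma_{k_0}\asymp t_0$. The second sum at $\sigma_{k_0}$ is then $\gtrsim\Phi(t_0)^2$. ∎

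## 4. The Lagrange factors and a sampling inequality

Let $\mathcal T$ be a finite set of at least $k+1$ positive nodes. Interpolation in $\zeta^2$ gives, for $p\in\Pi_k$ and $\zeta\in\mathbb C$,
$$|p(\zeta)|\le\prod_{\tau\in\mathcal T}\Big(1+\frac{|\zeta|^2}{\tau^2}\Big)\sum_{\tau\in\mathcal T}\Lambda(\tau)|p(\tau)|,\qquad\Lambda(\tau)=\prod_{\tau'\in\mathcal T\setminus\{\tau\}}\Big|1-\frac{\tau^2}{\tau'^2}\Big|^{-1}.\tag{4.1}$$
For the nodes $\sigma_1,\dots,\sigma_k$, the $\Lambda(\tau)$ are the factors $|L_j^{(k)}(0)|$ of [12], which can be very large. They are small for nodes that spread out at least as fast as an arithmetic progression.

**Lemma 4.1.** *Let $\mathcal M=\{\frac16,\frac15,\frac14,\frac13,\frac12,1,2,\dots,L\}$ and $\mathcal T=\{\tau_a:a\in\mathcal M\}$, where $\tau_a/a$ is positive and nondecreasing in $a$. Then, with an absolute constant,*
$$\Lambda(\tau_a)\le Ca^{-10}\exp(-a^2/(2L)).$$

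*Proof.* The hypothesis gives $|1-\tau_a^2/\tau_{a'}^2|\ge|1-a^2/a'^2|$ for $a'\neq a$. So we may assume $\tau_a=a$. For an integer $a$, the five fractional nodes contribute $\prod_{l=2}^6(l^2a^2-1)^{-1}\le a^{-10}$. The integer nodes contribute
$$\frac{2\,(L!)^2}{(L-a)!\,(L+a)!}=2\prod_{l=1}^a\Big(1-\frac a{L+l}\Big)\le2\exp\Big(-\frac{a^2}{2L}\Big).$$
For a fractional $a$, the integer nodes contribute at most $\pi a/\sin\pi a\le\pi/2$, and the other four contribute a constant. ∎

For the rest of the section, fix $k$ and write $h=h_k$, $N=N_k$ and $u_j=\sigma_j/h$. The next lemma is the main step. It says that a polynomial of $\Pi_k$ that is moderate on most of the spectrum behaves like a function of exponential type $C/h$.

**Lemma 4.2.** *There are $c_0,c_1\in(0,1)$, depending only on $K$, with the following property. Let $\sigma_s<c_0h$ and $p\in\Pi_k$. Suppose that $\mathcal B=\{j:u_j\ge c_0,\ |p(\sigma_j)|>u_j^7\}$ satisfies*
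$$\sum_{j\in\mathcal B}\frac{u_j}{D(\sigma_j)}\le c_1.\tag{4.2}$$
*Then $|p(\zeta)|\le C\exp(C|\zeta|/h)$ for all $\zeta\in\mathbb C$.*

*Proof.* We choose constants in the order $C_1,T,c_0,c_1$. Put $L=\lceil C_1N\rceil$ and $d=\sigma_k/(2L)$, where $C_1\ge\max\{K,4\}$ is fixed in (4.5) below. By Lemma 3.1(iii), $d\asymp h$. Once $T\ge1$ is fixed, take $c_0$ such that $c_0h\le\exp(-T)d/6$.

We have $s\notin\mathcal B$. By the Cauchy–Schwarz inequality and (4.2),
$$\Big(\sum_{j\in\mathcal B}\lambda_j\Big)^2\le c_1\sum_{u_j\ge c_0}\frac{\lambda_j^2D(\sigma_j)}{u_j}\lesssim\frac{c_1}{c_0},$$
where the last step sums (A1) over octaves. We take $c_1$ so small that
$$\sum_{j\in\mathcal B}\lambda_j\le1.\tag{4.3}$$

*Step 1: selection of nodes.* Call $\sigma_j$ good if $j\notin\mathcal B$. We run through $\mathcal M$ downwards, starting with the target $v_L=Ld$. Let $\tau_a$ be the largest good singular value not exceeding $v_a$. For the next smaller element $a^-$ of $\mathcal M$, set $v_{a^-}=\tau_aa^-/a$. Then $\tau_a/a$ is nondecreasing in $a$ and at most $d$. We prove by downward induction that $\tau_a$ exists and
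$$\tau_a\ge\exp(-T)\,ad.\tag{4.4}$$

Assume this for all larger elements of $\mathcal M$. Then $v_{a'}\ge\exp(-T)a'd$ for all $a'\ge a$. In particular $v_a>\sigma_s$, and $\sigma_s$ is good, so $\tau_a$ exists. Moreover,
$$\log\frac{ad}{\tau_a}=\sum_{a'\ge a}\log\frac{v_{a'}}{\tau_{a'}}.$$
Define $j(a')\ge k$ by $\sigma_{j(a')+1}\le v_{a'}<\sigma_{j(a')}$. These indices are distinct, since a node separates any two successive targets. The term $\log(v_{a'}/\tau_{a'})$ is at most $\lambda_{j(a')}$ plus the $\lambda_j$ of those $j\in\mathcal B$ that are skipped. No index is skipped twice. By (4.3) and $\lambda_j\le\sqrt K$,
$$\log\frac{ad}{\tau_a}\le1+5\sqrt K+\sum_{a'\ge a,\ a'\text{ integer}}\lambda_{j(a')}.$$

For $l\ge0$, let $n_l$ count the terms of the last sum with $\sigma_{j(a')}\in(2^{-l-1}\sigma_k,2^{-l}\sigma_k]$. Then $\sum_ln_l\le L$. The lower bound on the targets also gives $n_l\le2^{1-l}\exp(T)L$. By (A1) and the Cauchy–Schwarz inequality, the last sum is at most
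$$\sum_l\sqrt{\frac{Kn_l}{N}}\lesssim\sum_{l\le2T}\sqrt{\frac{n_l}L}+\sum_{l>2T}2^{-l/2}\exp(T/2)\lesssim\sqrt T.$$
Thus $\log(ad/\tau_a)\le C\sqrt T$, where $C$ does not depend on $T$, $c_0$ or $c_1$. Fixing $T\ge C^2$ proves (4.4).

All the nodes are good and at least $c_0h$. Hence $|p(\tau_a)|\le(\tau_a/h)^7\lesssim a^7$.

*Step 2: the case $k\le D(\sigma_k)$.* Now $L\ge k+1$, so we may take $\mathcal T=\{\tau_a\}$ in (4.1). By Lemma 4.1, the sum there is $\lesssim\sum_aa^{-3}\lesssim1$. The product is at most $\exp(C|\zeta|/h)$, by (4.4) and the inequality $\prod_{l\ge1}(1+u^2/l^2)\le\exp(\pi u)$.

*Step 3: the case $k>D(\sigma_k)$.* Now $N=D(\sigma_k)$, and we take $\mathcal T=\{\tau_a\}\cup\{\sigma_1,\dots,\sigma_k\}$. For $j\le k$ we have $u_j/D(\sigma_j)\ge u_k/N\gtrsim1$. So these added nodes are good if $c_1$ is small. By (1.2), $\sigma_j\ge(k+1-j)h$. The product in (4.1) is therefore again at most $\exp(C|\zeta|/h)$.

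By Lemma 3.1(i), $\sum_{j\le k}\sigma_k/\sigma_j\lesssim N$. Since $\tau_a\le a\sigma_k/(2L)\le\sigma_k/2$, the added nodes multiply $\Lambda(\tau_a)$ by
$$\prod_{j\le k}\Big(1-\frac{\tau_a^2}{\sigma_j^2}\Big)^{-1}\le\exp\Big(\frac{Ca^2N}{L^2}\Big)\le\exp\Big(\frac{a^2}{2L}\Big).\tag{4.5}$$
Here $C$ is independent of $C_1$, and we take $C_1\ge2C$. The Gaussian factor in Lemma 4.1 absorbs this loss. So the nodes $\tau_a$ still contribute $\lesssim1$ to the sum in (4.1).

It remains to treat the nodes $\sigma_j$, $j\le k$. In $\Lambda(\sigma_j)$, the other added nodes contribute at most $\exp(KN)$ by (A2). Each $\tau_a$ contributes at most $\frac13(\sigma_k/\sigma_j)^2$. As $|p(\sigma_j)|\le u_j^7\lesssim(N\sigma_j/\sigma_k)^7$, we get
$$\sum_{j\le k}\Lambda(\sigma_j)|p(\sigma_j)|\lesssim N^7\exp(KN)\,3^{-L}\sum_{j\le k}\Big(\frac{\sigma_k}{\sigma_j}\Big)^{2L-7}\lesssim N^8\exp\big(-KN(\log3-1)\big)\lesssim1.\qquad∎$$

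The exceptional set $\mathcal B$ lets us discard the components $y_j$ that happen to be small. Put
$$G(p)^2=\sum_{u_j\ge c_0}p(\sigma_j)^2\|y_j\|^2,\qquad\text{so that}\qquad G(p)\lesssim h^{-2}\|p\|_*.\tag{4.6}$$

**Theorem 4.3.** *Let $\sigma_s<c_0h$. Let $\Psi=\Phi$ if (A5) holds, and $\Psi=Z$ otherwise. Then w.h.p., simultaneously for all $p\in\Pi_k$ and $\zeta\in\mathbb C$,*
$$|p(\zeta)|\lesssim\exp(C|\zeta|/h)\,\frac{G(p)}{\Psi(h)}.\tag{4.7}$$

*Proof.* We have $\mathcal E\|y_j\|^2\gtrsim\Psi(\sigma_j)^2/D(\sigma_j)$, and $t^2\Psi(t)$ is nondecreasing. Hence
$$\mathcal E\|y_j\|^2\gtrsim u_j^{-4}\Psi(h)^2/D(\sigma_j)\qquad\text{for }u_j\ge c_0.$$
Let $\mathcal B_1$ consist of those $j$ with $u_j\ge c_0$ and $\|y_j\|^2\le\epsilon u_j^{-8}\mathcal E\|y_j\|^2$. By (3.2) and (3.1),
$$\mathcal E\sum_{j\in\mathcal B_1}\frac{u_j}{D(\sigma_j)}\lesssim\epsilon^{1/4}\sum_{u_j\ge c_0}\frac1{u_jD(\sigma_j)}\lesssim\epsilon^{1/4}.$$
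For a small constant $\epsilon$, the sum over $\mathcal B_1$ is therefore at most $c_1/2$ w.h.p. This event does not involve $p$.

For $j\in\mathcal B\setminus\mathcal B_1$ we have $p(\sigma_j)^2\|y_j\|^2\gtrsim u_j^2\Psi(h)^2/D(\sigma_j)$. These indices thus contribute $\lesssim G(p)^2/\Psi(h)^2$ to (4.2). So Lemma 4.2 applies whenever $G(p)\le c\Psi(h)$, and (4.7) follows by homogeneity. ∎

In the opposite direction we use a classical construction: annihilate the large singular values and damp the others by a Chebyshev-type factor; cf. [6, 17].

**Lemma 4.4.** *Let $\nu=\lceil K\rceil+3$. There are $q\in\Pi_{k-1}$ and an integer $g\ge0$ with $g+1\ge\sigma_k/(\nu h)$ such that*
$$q(0)=1,\qquad\max_j|q(\sigma_j)|\le1,\qquad\|q\|_*\lesssim h^2Y(h),$$
*and $q(\mathrm i\pi\nu ah)\ge2^a$ for $a=1,\dots,g$.*

*Proof.* Let $l$ attain the minimum in (1.2), and put $g=\lfloor(k-l)/\nu\rfloor$. Then $g+1\ge(k+1-l)/\nu=\sigma_l/(\nu h)$. Define $J\in\Pi_g$ and $q\in\Pi_{k-1}$ by
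$$J(\sigma_l\sin\omega)=\frac{\sin((2g+1)\omega)}{(2g+1)\sin\omega},\qquad q(\sigma)=J(\sigma)^\nu\prod_{j<l}\Big(1-\frac{\sigma^2}{\sigma_j^2}\Big).$$
Then $q(\sigma_j)=0$ for $j<l$, and $|q(\sigma_j)|\le\min\{1,(\nu/u_j)^\nu\}$ for $j\ge l$. Since $2\nu-4\ge2K+1$, this gives the bound on $\|q\|_*$.

All zeros of $q$ are real. The $a$-th positive zero of $J$ is $\sigma_l\sin(a\pi/(2g+1))\le\pi\nu ah$. The last claim follows from the factorization of $q$. ∎

## 5. The sizes of the Ritz values

Call an index $k$ *admissible* if $h_k\gg\sigma_s$ and, in addition, either $h_k\le t_0$ or (A5) holds. In both cases $\Psi(h_k)\asymp\Phi(h_k)$ in (4.7).

**Lemma 5.1.** *Let $k$ be admissible and $h=h_k$. Then w.h.p.*
$$G(r_k)\lesssim\Phi(h),\qquad|r_k(\zeta)|\lesssim\exp(C|\zeta|/h)\quad(\zeta\in\mathbb C),\qquad|1-r_k(\sigma)|\lesssim\frac{\sigma^2}{h^2}\quad(0\le\sigma\le h).$$

*Proof.* Work on the event where (4.7) holds and $Y(h)\lesssim\Phi(h)$. Put $\Gamma=G(r_k)/\Phi(h)$. Then $|r_k|\lesssim\Gamma$ on the disk $|\zeta|\le h$, and $r_k(0)=1$ gives $\Gamma\gtrsim1$. The maximum principle for $(1-r_k(\zeta))/\zeta^2$ yields
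$$|1-r_k(\sigma)|\lesssim\Gamma\sigma^2/h^2,\qquad0\le\sigma\le h.$$
Since $r_k$ minimizes (2.2), we may compare it with $q$. Using $q^2-r_k^2\le1-r_k^2\le2(1-r_k)$ on the spectrum, we obtain
$$c_0^2G(r_k)^2\le\sum_{u_j\ge c_0}u_j^2\|y_j\|^2q(\sigma_j)^2+2\sum_{u_j<c_0}u_j^2\|y_j\|^2|1-r_k(\sigma_j)|\lesssim\Gamma\,Y(h)^2.$$
Hence $\Gamma^2\lesssim\Gamma$, so $\Gamma\lesssim1$. All three claims follow. ∎

**Theorem 5.2.** *Assume (A1)–(A4). Let $j$ be admissible and $j\le k\le s$. Then, with probability at least $1-\delta$,*
$$\theta_j^{(k)}\asymp\min\{\sigma_j,\ (k+1-j)h_j\}.$$
*In particular, $\theta_k^{(k)}\asymp h_k$ for an admissible $k$.*

*Proof.* Suppose first that $k\le j+N_j$. By Lemma 3.1(iv), $\sigma_k\asymp\sigma_j$ and $h:=h_k\asymp h_j$. Also $h\le h_j$, so Lemma 5.1 applies to $k$. We work on the event used in its proof. Write $\vartheta_a=\theta_{k+1-a}^{(k)}$ for the $a$-th smallest Ritz value, and put $i=k+1-j$. Since $ih_j\lesssim\sigma_j$, we must show that $\vartheta_i\asymp ih$.

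Letting $\sigma\to0$ in the last estimate of Lemma 5.1 gives
$$\sum_a\vartheta_a^{-2}\lesssim h^{-2}.\tag{5.1}$$
Also $2^a\le r_k(\mathrm i\vartheta_a)\lesssim\exp(C\vartheta_a/h)$. Using (5.1) for bounded $a$ and this inequality for large $a$, we find
$$\vartheta_a\gtrsim ah,\qquad1\le a\le k.\tag{5.2}$$

For the upper bound, let $E_a\in\Pi_{k-1}$ be the Lagrange basis at the $\vartheta_a$. Set
$$\tilde q=\sum_a|q(\vartheta_a)|\operatorname{sign}(E_a(0))\,E_a.$$
By Proposition 2.1(iii), $\|\tilde q\|_*=\|q\|_*\lesssim h^2\Phi(h)$. So (4.6) and (4.7) give $\tilde q(0)\lesssim1$. For real $t$ we have $|E_a(\mathrm it)|\le|E_a(0)|\,r_k(\mathrm it)$, and therefore
$$q(\mathrm it)\le\tilde q(0)\,r_k(\mathrm it)\lesssim r_k(\mathrm it).\tag{5.3}$$

Let $T\ge2$ be an integer. Suppose that $Ti\le g$ and $\vartheta_i\ge T^2ih$, and take $t=\pi\nu Tih$. By Lemma 4.4 and (5.3), $\log r_k(\mathrm it)\ge Ti\log2-C$. On the other hand, (5.2) gives
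$$\log r_k(\mathrm it)\le\sum_{a<i}\log\Big(1+\frac{CT^2i^2}{a^2}\Big)+\sum_{a\ge i}\frac{CT^2i^2}{\max\{T^2i,a\}^2}\lesssim i\log T.$$
These bounds are incompatible for a large constant $T$, which we now fix. Thus $Ti\le g$ implies $\vartheta_i\lesssim ih$. If instead $Ti\ge g+1$, then $ih\gtrsim\sigma_k\asymp\sigma_j\ge\vartheta_i$. This settles the case $k\le j+N_j$.

If $k>j+N_j$, put $k'=j+\lfloor N_j\rfloor$. The first case and Proposition 2.1(ii) give $\sigma_j\lesssim\theta_j^{(k')}\le\theta_j^{(k)}\le\sigma_j$. Since now $(k+1-j)h_j\gtrsim\sigma_j$, the proof is complete. ∎

**Remark 5.1.** Up to constants, the $j$-th Ritz value starts at size $h_j$, grows linearly, and reaches the order of $\sigma_j$ after $N_j$ steps. Natural order requires $\theta_k^{(k)}>\sigma_{k+1}$, which on the event of the theorem forces $N_k\lesssim1$. In model (a), $\theta_k^{(k)}\asymp k^{-\alpha-1}$. So natural order fails w.h.p. at each sufficiently large admissible $k$, however large the fixed exponent $\alpha$ is.

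## 6. The errors of LSQR and its semi-convergence point

We first determine the error at a given step. Put $\Omega_k=\min_{x\in\mathcal V_k^R}\|A^T(b-Ax)\|$. By Proposition 2.1(i), for $k<s$,
$$\Omega_k^{-2}=\sum_{i=0}^k\|A^T(b-Ax_i^{lsqr})\|^{-2},$$
so $\Omega_k$ is available during the iteration.

**Theorem 6.1.** *Assume (A1)–(A4) and $t_0\le\sigma_1$, and let $k$ be admissible. Then, with probability at least $1-\delta$,*
$$\|x_k^{lsqr}-x_{true}\|\asymp\Phi(h_k)\asymp\|x^{tsvd}(h_k)-x_{true}\|\asymp\frac{\Omega_k}{(\theta_k^{(k)})^2}.$$

*Proof.* Write $h=h_k$ and $f_j=1-r_k(\sigma_j)$. The $j$-th component of the error is
$$z_j-r_k(\sigma_j)y_j=f_jy_j-\xi_j=f_jz_j-(1-f_j)\xi_j.\tag{6.1}$$
Use the first form for $u_j\ge c_0$ and the second for $u_j<c_0$. By Lemma 5.1, (3.3) and (A4), the error is
$$\lesssim Z(h)+G(r_k)+Y(h)+\varphi(h)\lesssim\Phi(h).$$

For the lower bound, note that $\sigma_j^2/\vartheta_1^2\le f_j\le\sigma_j^2\sum_a\vartheta_a^{-2}$ when $\sigma_j\le\vartheta_1$. By Theorem 5.2 and (5.1), there is a constant $c_2\le1$ such that, w.h.p., $u_j^2\lesssim f_j\le\frac12$ for all $u_j\le c_2$. If also $\xi_j^Tz_j\le0$, the third form in (6.1) has squared norm
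$$\gtrsim u_j^4\|z_j\|^2+\|\xi_j\|^2.\tag{6.2}$$

Choose a constant $R_1\ge R$ with $R_1^{-2/K}\le1/(2K)$. Consider the disjoint intervals $(v_l/R_1,v_l]$, where $v_l=c_2hR_1^{-l}$, $0\le l<l_0$, and $l_0$ depends only on $\delta$. Let $S_l$ be the sum of $\|\xi_j\|^2+\|z_j\|^2$ over the $l$-th interval. Since $h\gg\sigma_s$, (A4) shows that its signal part is at least $\varphi(v_l)^2/(2K)$. With (3.4), we get $S_l\gtrsim\Phi(h)^2$ for all $l<l_0$, w.h.p.

By the symmetry $z\mapsto-z$, the indices with $\xi_j^Tz_j\le0$ carry at least half of $S_l$ with probability at least $\frac12$. These events are independent for different $l$. So one of them occurs with probability at least $1-2^{-l_0}$. On that interval $u_j\gtrsim1$, and (6.2) shows that the error is $\gtrsim\Phi(h)$.

The comparison with the TSVD method is Lemma 3.4. Finally, $\Omega_k\le\|q\|_*\lesssim h^2\Phi(h)$, while (4.6) and (4.7) at $\zeta=0$ give $\Omega_k\gtrsim h^2\Phi(h)$. Theorem 5.2 completes the proof. ∎

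**Remark 6.1.** The last expression in Theorem 6.1 requires no knowledge of $\eta$, $x_{true}$ or the SVD. It is an error estimate in the spirit of Hanke and Raus [8]. Under our assumptions it is two-sided at each fixed admissible step.

The next result shows that no other extraction from the Krylov subspaces is essentially faster.

**Theorem 6.2.** *Assume (A1)–(A4), and let $h_k\gg t_0\gg\sigma_s$. Then, with probability at least $1-\delta$,*
$$\min_{x\in\mathcal V_k^R}\|x-x_{true}\|\gtrsim\Big(\frac{h_k}{t_0}\Big)^{1/(K^2(K+2))}\Phi(t_0).$$
*If (A5) also holds, the minimum is $\asymp\Phi(h_k)$.*

*Proof.* Write $h=h_k$. Take any $x$ as in (2.1), and let $\varepsilon=\|x-x_{true}\|$. The components of $x-x_{true}$ are $z_j-p(\sigma_j)y_j$. Hence $G(p)\lesssim\Psi(h)+\varepsilon$ by (3.3). By (4.7) and the maximum principle,
$$|1-p(\sigma)|\lesssim\Big(1+\frac\varepsilon{\Psi(h)}\Big)\frac{\sigma^2}{h^2},\qquad0\le\sigma\le h.$$
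Fix $t\in[t_0,h]$. Then $Y(t)\lesssim\varphi(t)$ w.h.p. Restricting the error to the components with $\sigma_j\le t$ and using (A4), we obtain
$$\varepsilon\ge\frac{\varphi(t)}{\sqrt K}-C\Big(1+\frac\varepsilon{\Psi(h)}\Big)\frac{t^2}{h^2}\varphi(t).$$
This holds simultaneously for all $x$, and $C$ does not depend on $t$. Consequently $\varepsilon\gtrsim\varphi(t)$, provided that
$$t\le c_3h\quad\text{and}\quad t^2\varphi(t)\le h^2\Psi(h),\tag{6.3}$$
where $c_3$ is a small constant.

Take $t=t_0(h/t_0)^{1/(K(K+2))}$. The first condition holds because $h\gg t_0$. The second holds because
$$t^2\varphi(t)\le(t/t_0)^{K+2}t_0^2\varphi(t_0)=(h/t_0)^{1/K}t_0^2Z(t_0)\le h^2Z(h).$$
Since $\varphi(t)\ge(t/t_0)^{1/K}\varphi(t_0)$, the first claim follows.

Under (A5) we have $\Psi=\Phi$, and $t=c_3h$ satisfies (6.3). This gives $\varepsilon\gtrsim\varphi(h)\ge\Phi(h)/2$. The matching upper bound is Theorem 6.1. ∎

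We can now prove the main result. It does not need (A5). Define
$$\kappa(t)=\min_{1\le l\le s}\Big\lceil l-1+\frac{\sigma_l}t\Big\rceil.\tag{6.4}$$
For $1\le k\le s$, (1.2) shows that $h_k\le t$ if and only if $k\ge\kappa(t)$.

**Theorem 6.3.** *Assume (A1)–(A4) and $\sigma_1\ge t_0\gg\sigma_s$. Then, with probability at least $1-\delta$, we have $h_{k^*}\asymp\sigma_{k_0}\asymp t_0$. Thus, for a constant $C=C(K,\delta)$,*
$$\kappa(C\sigma_{k_0})\le k^*<\kappa(\sigma_{k_0}/C).\tag{6.5}$$

*Proof.* By Lemma 3.4, it suffices to show that $h_{k^*}\asymp t_0$. Let $k_1$ be the first index with $h_{k_1}\le t_0$. By Lemma 3.1(iv), $h_{k_1}\asymp t_0$. Theorem 6.1 then gives
$$\|x_{k_1}^{lsqr}-x_{true}\|\le C_2\Phi(t_0).$$

Let $T$ be a large constant, and let $k_+$ be the first index with $h_{k_+}\le t_0/T$. It is admissible because $h_{k_+}\asymp t_0/T$ and $t_0\gg\sigma_s$. By Theorem 6.1, its error is at least $cZ(t_0/T)\ge cT\Phi(t_0)/2$, with $c$ independent of $T$. This exceeds $3C_2\Phi(t_0)$ if $T$ is large. For every $k\ge k_+$, Proposition 2.1(iv) now gives
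$$\|x_k^{lsqr}-x_{k_1}^{lsqr}\|\ge\|x_{k_+}^{lsqr}-x_{k_1}^{lsqr}\|>2C_2\Phi(t_0).$$
So the error at step $k$ exceeds $C_2\Phi(t_0)$. Hence $k^*<k_+$.

Let $k_-$ be the last index with $h_{k_-}\ge Tt_0$, if there is one. All iterates with $k\le k_-$ lie in $\mathcal V_{k_-}^R$. By Theorem 6.2, their errors exceed $C_2\Phi(t_0)$ if $T$ is large. Hence $k^*>k_-$.

Therefore $t_0/T<h_{k^*}<Tt_0$. ∎

**Corollary 6.4.** *For the models (a)–(d) of Section 3, with $\sigma_1\ge t_0\gg\sigma_s$, the following hold w.h.p., with constants depending only on the model and $\delta$.*

(a) *For $\sigma_j=j^{-\alpha}$,*
$$k^*\asymp k_0^{\alpha/(\alpha+1)}\asymp\eta^{-1/((1+\alpha)(1+\beta))}.$$
*For each fixed $k$ with $s^\alpha\gg k^{\alpha+1}$,*
$$\|x_k^{lsqr}-x_{true}\|\asymp k^{-(\alpha+1)(\beta-\frac1{2\alpha})}+\eta\,k^{(\alpha+1)(1+\frac1{2\alpha})}.$$

(b) *For $\sigma_j=\rho^{-j}$, $|k^*-k_0|\lesssim1$.*

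(c) *For $\sigma_j=\exp(-j^\gamma)$,*
$$k^*=k_0-\frac{1-\gamma}\gamma\,k_0^{1-\gamma}\log k_0+\mathcal O(k_0^{1-\gamma}).$$

(d) *For $\sigma_j=j^{-2\alpha}$ with multiplicity $2j-1$, $k^*\asymp k_0^{2\alpha/(2\alpha+1)}$.*

*Proof.* By Lemma 3.1(iii), $h_k$ is comparable to $k^{-\alpha-1}$, $\rho^{-k}$, $k^{\gamma-1}\exp(-k^\gamma)$ and $k^{-2\alpha-1}$, respectively. Also $t_0\asymp\eta^{1/(1+\beta)}$. Apply Theorems 6.1 and 6.3. In case (c) we obtain $(k^*)^\gamma+(1-\gamma)\log k^*=k_0^\gamma+\mathcal O(1)$. Hence $\log k^*=\log k_0+\mathcal O(1)$, and the formula follows by taking the power $1/\gamma$. ∎

**Remark 6.2.** Taking $l=k_0$ in (6.4) shows that (6.5) implies $k^*\le k_0+C$. This recovers the inequality $k^*\le k_0$ asserted in [12, Theorem 3.1], up to an additive constant and under our assumptions. Our proof does not use that assertion.

**Remark 6.3.** The degree of ill-posedness alone does not determine $k^*$. Counted with multiplicity, the singular values in both (a) and (d) decay like $j^{-\alpha}$. If $n_0$ is the rank retained by the best TSVD solution, then $k^*\asymp n_0^{\alpha/(\alpha+1)}$ in (a), but $k^*\asymp n_0^{\alpha/(2\alpha+1)}$ in (d).

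**Remark 6.4.** Finite smoothness cannot simply be dropped. Let $\sigma_j=j^{-\alpha}$, let $x_{true}$ be the sum of the first $l$ right singular vectors, and let $\eta\to0$. The iterates with $k<l$ tend to their noise-free values, which differ from $x_{true}$, whereas $x_{naive}\to x_{true}$. With probability tending to one, $k^*\ge l=k_0$. Then $h_{k^*}/\sigma_{k_0}\lesssim1/l$.

We finish by comparing (6.4) with the one-dimensional experiments reported in [12]. We use the decay models given there and put $C=1$.

| Problem | Model $\sigma_j$ | $k_0$ in [12] | $k^*$ in [12] | $\kappa(\sigma_{k_0})$ |
|---|---|---|---|---|
| shaw | $\exp(-2j)$ | 9 | 9 | 9 |
| heat | $j^{-3}$ | 35 | 26 | 25 |
| deriv2 | $j^{-2}$ | 47 | 21 | 24 |

For the three two-dimensional problems in [12], the rough model $j^{-0.6}$ used there overestimates $k^*$ by factors of about 2.5 to 4. These comparisons are only illustrations. We have not verified (A1)–(A4) for the test matrices.

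## 7. Conclusions

Under the regularity conditions of Section 3, the sequence $h_k$ governs the regularizing behavior of LSQR. At each admissible step, with high probability, it gives the size of the smallest Ritz value and the cut-off of the TSVD solution with the same order of error. When the best cut-off is well above $\sigma_s$, semi-convergence occurs as $h_k$ reaches the order of $\sigma_{k_0}$. No method on the same Krylov subspaces attains that accuracy while $h_k$ is much larger. In the standard models, LSQR therefore semi-converges when the *gap* $\sigma_k-\sigma_{k+1}$ falls to the level $\sigma_{k_0}$. This explains why $k^*$ is close to $k_0$ for geometric decay and much smaller for power-law decay.

The constants are not optimized, and the estimates for individual steps are not claimed simultaneously for all $k$. Decay like $j^{-\alpha}$ with $\alpha\le\frac12$, infinitely smooth solutions, and loss of orthogonality in finite precision are not covered.
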